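# How Much Can the Value Difference Metric Learn at the Limit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rachlin, Kasif, Salzberg, and Aha showed that the memory-based classifier PEBLS is perfectly accurate on two families of concepts at the limit, that is, when every point of the domain is stored once. With two classes on an $N\times N$ grid, these families contain $2^{O(N\log N)}$ concepts. We determine how far such results can be extended. On this grid PEBLS learns $2^{(\kappa+o(1))N^2}$ concepts at the limit, where $\kappa$ is given by a variational formula and $0.487<\kappa<0.490$. The exponent is unchanged if a vanishing error rate is allowed. We also construct an octagon covering $2/5-o(1)$ of the grid on which almost every labeling extends to a learnable concept, and we prove that $2/5$ is optimal over regions of any shape. Finally, for a fixed number $d\ge2$ of features with $N$ values each and a fixed number $K\ge2$ of classes, PEBLS learns almost all concepts at the limit, as $N\to\infty$, exactly when $(d-1)(K-1)\ge5$.

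## 1 INTRODUCTION

A memory-based classifier keeps its training cases, so one might expect it to be perfect once it has seen every possible case. This expectation fails when the distance function is itself computed from the data. The modified value difference metric (MVDM) used by PEBLS identifies two symbols whenever they have the same class frequencies. Cases with different labels can then become indistinguishable. The basic question about this representation is therefore: which concepts survive it?

Rachlin, Kasif, Salzberg, and Aha (1994) gave two sufficient conditions. At the limit, PEBLS learns every concept on a two-dimensional grid whose classes are separated by a function. It also learns every concept on which the simple Bayesian classifier is perfect. They exhibited a "cross" on which it can only guess, and they asked which distributions are learnable by one method and not the other.

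These results leave a wide gap. Of the $2^{N^2}$ two-class concepts on an $N\times N$ grid, the sufficient conditions cover only $2^{O(N\log N)}$. We close the gap with constructions and matching bounds, for three measures of capacity:

- the largest square subgrid on which *every* labeling extends to a learnable concept covers $1/4+o(1)$ of the grid,
- the largest set of cells on which *almost every* labeling extends covers $2/5+o(1)$ of the grid, and
- the number of learnable concepts is $2^{(\kappa+o(1))N^2}$, with $0.487<\kappa<0.490$.

Thus PEBLS learns far more than the known conditions suggest. On the other hand, no theorem on perfect or asymptotically perfect accuracy at the limit can cover even $2^{N^2/2}$ concepts on a large grid.

Section 2 gives definitions and reviews earlier work. Section 3 presents our main construction. Section 4 proves an inequality that every learnable concept satisfies, and derives the constants $2/5$ and $\kappa$. Section 5 treats more features and more classes.

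## 2 DESCRIPTIONS AND RELATED WORK

A *concept* assigns one of $K$ classes to each cell of the grid $\{1,\dots,N\}^d$. A *slice* is the array of labels obtained by fixing the value of one feature. Its *histogram* lists the number of its cells in each class. Throughout, PEBLS is considered at the limit, with every cell stored exactly once. If two values $v_1,v_2$ of a feature have histograms $T(v_1),T(v_2)$, their MVDM distance is

$$\sum_{c=1}^K\bigl|P(c\mid v_1)-P(c\mid v_2)\bigr|=\frac{\|T(v_1)-T(v_2)\|_1}{N^{d-1}}.$$

The distance between two cells is the sum of these distances over the features, and PEBLS returns the class of a nearest stored cell. Following Rachlin et al., we call a concept *learnable* if cells at distance zero always have the same class. Equivalently, PEBLS is perfect however ties are broken.

**Lemma 1** *A concept is learnable if and only if any two parallel slices with equal histograms are identical.*

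**Proof:** Corresponding cells of two such slices are at distance zero, so the condition is necessary. Conversely, we can move between two cells at distance zero by changing one feature at a time. Under the condition, no such change alters the class. □

For $d=K=2$ we view concepts as 0/1 matrices. A matrix is learnable when rows with equal sums are identical and columns with equal sums are identical.

The value difference metric is due to Stanfill and Waltz (1986), and MVDM to Cost and Salzberg (1993). Kasif, Salzberg, Waltz, Rachlin, and Aha (1998) placed it in a general probabilistic framework. The closest results to ours are the two theorems of Rachlin et al. (1994). To count the concepts they cover, recall that Bayes strictly prefers class $A$ to class $B$ at $(x,y)$ when

$$P(A|x)P(A|y)P(B)>P(B|x)P(B|y)P(A).$$

This condition is monotone in $P(A|y)$. After reordering the values of $y$, every concept covered by either theorem therefore has the form $A=\{y\le f(x)\}$ with $0\le f\le N$. There are at most $N!\,(N+1)^N$ such concepts. Domingos and Pazzani (1997) used counting to limit the scope of the Bayesian classifier, and measuring capacity by random labelings goes back to Cover (1965). We know of no earlier estimate of either kind for PEBLS.

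Our count uses the maximum entropy method for matrices and graphs with given line sums (Barvinok, 2010; Chatterjee, Diaconis, & Sly, 2011). In our problem the sums are not given and lines may repeat, and the repetitions turn out to be essential. The question in Section 5.2 is a partite, many-class analogue of asking whether a random uniform hypergraph has distinct degrees (Gyárfás, Jacobson, Kinch, Lehel, & Schelp, 1992; Balister, Bollobás, Lehel, & Morayne, 2013, 2016). For two classes, our critical dimension of five parallels the threshold known there.

We write $H$ for binary entropy in bits. Asymptotic statements refer to $N\to\infty$ with $d$ and $K$ fixed. We use two standard tools.

- *Hoeffding's inequality* (Hoeffding, 1963). A sum of $n$ independent variables in $[0,1]$ deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/n}$.
- *The Gale–Ryser theorem* (Gale, 1957; Ryser, 1957). A 0/1 matrix with row sums $f_i$ and column sums $g_1\ge\dots\ge g_h$ exists if and only if the totals agree and $\sum_{s\le t}g_s\le\sum_i\min(f_i,t)$ for all $t\le h$.

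## 3 CONSTRUCTING LEARNABLE CONCEPTS

In this section and the next, $d=K=2$. We can separate rows with equal sums by adding columns, but the new columns may collide with old ones. Repairing those collisions adds rows, which may collide in turn. The following lemma shows that this circularity costs very little space.

**Lemma 2** *Let $n$ be sufficiently large, and let $X$ be an $n\times n$ 0/1 matrix with row sums $r_i$ and column sums $c_j$. Suppose there are integers $0\le o_i,o'_j\le F$ such that the numbers $r_i+o_i$ are distinct and the numbers $c_j+o'_j$ are distinct. Then $X$ is the upper left corner of a learnable $N\times N$ matrix for every $N\ge n+F+8n^{3/4}$.*

**Proof:** Suitable offsets in $\{0,\dots,n-1\}$ can always be chosen greedily, so we may assume that $F$ is an integer at most $n$. Put $q=\lceil\sqrt n\rceil$ and $h=\lceil\sqrt{12qn}\rceil+1$. For large $n$ we have $h\le4n^{3/4}\le n/2$. Our matrix has the form

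$$\begin{pmatrix}X&U&P&0\\ U'&J&0&0\\ P'&0&0&0\\ 0&0&0&0\end{pmatrix},$$

where the first three bands have widths $n$, $h+F$ and $h$, and $J$ consists of ones.

Row $i$ of $U$ has ones in exactly its first $h+q\lfloor o_i/q\rfloor$ positions. Define the columns of $U'$ in the same way from the $o'_j$. The rows of the second band are nested, so two of them with equal sums are identical. The columns of $U'$ have at most $q+1$ different sums. Hence the set $\mathcal R$ of row sums in the second band has at most $q+2$ elements, all at least $h$.

List the nonnegative integers outside $\mathcal R$ as $\psi(0)<\psi(1)<\cdots$. Then $t\le\psi(t)\le t+q+2$. We will give row $i$ of the first band the sum

$$R_i=\psi(r_i+o_i+h+3q).$$

These sums are distinct, at least $h$, and outside $\mathcal R$. To obtain them, row $i$ of $P$ must have sum

$$f_i=R_i-r_i-h-q\lfloor o_i/q\rfloor\in[3q,6q].$$

Since $\sum_i f_i\le6qn\le h(h-1)/2$, this total is a sum of distinct integers from $\{1,\dots,h-1\}$. Take these integers, padded with zeros, as the column sums $g_s$ of $P$. For $t\le6q$,

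$$\sum_i\min(f_i,t)\ge nt/2\ge ht\ge\sum_{s\le t}g_s.$$

For $t>6q$ the left side is the whole total. Thus $P$ exists by the Gale–Ryser theorem. Construct $P'$ in the same way, with rows and columns exchanged.

The nonzero rows of the third band now have distinct sums smaller than $h$. Two rows with equal sums must therefore both lie in the second band or both be zero. In either case they are identical. The same argument applies to columns. □

**Theorem 1** *The largest $n$ for which every $n\times n$ 0/1 matrix is a submatrix of a learnable $N\times N$ matrix satisfies $N/2-O(N^{3/4})\le n\le(N+1)/2$.*

**Proof:** Lemma 2 always applies with $F=n-1$, which gives the lower bound. For the upper bound, consider the identity matrix. Its $n$ rows are different, so their extensions need $n$ different sums. These sums lie between $1$ and $1+N-n$. □

We will use Lemma 2 mostly in the following form.

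**Lemma 3** *Let $X$ be a random $n\times n$ 0/1 matrix with independent entries. Suppose that, for every $i$, the expected sums of row $i$ and of column $i$ are within $B$ of $i$. With probability $1-o(1)$, $X$ is the upper left corner of a learnable $N\times N$ matrix for every $N\ge n+2B+10n^{3/4}$.*

**Proof:** Put $B'=\lfloor B+n^{3/4}\rfloor$. By Hoeffding's inequality, with probability at least $1-4ne^{-2\sqrt n}$ we have $|r_i-i|\le B'$ and $|c_i-i|\le B'$ for all $i$. Apply Lemma 2 with $o_i=i-r_i+B'$, $o'_i=i-c_i+B'$ and $F=2B'$. □

## 4 ANALYSIS IN TWO DIMENSIONS

The construction trades two resources. A larger corner $X$ holds more information, but it leaves less room for offsets, so its own line sums must be more spread out. This leads to two questions:

- How many cells can carry random labels?
- How many concepts are learnable altogether?

We show that the construction is asymptotically optimal for both.

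### 4.1 A CONSTRAINT ON LEARNABLE CONCEPTS

Let $Y$ be any $N\times N$ 0/1 matrix. Group its rows by their sums, and number the groups $1,\dots,n$ in increasing order of sum. Do the same for the columns, obtaining $m$ groups. We call the assignment of lines to groups the *pattern* of $Y$. There are at most $N^{2N}$ patterns.

A row group and a column group meet in a *block*, which is a maximal set of cells at distance zero from one another. The *core* of $Y$ is the $n\times m$ matrix $X$ of majority labels of the blocks, with ties resolved as 0. Let $e(Y)$ count the cells that differ from the majority label of their block. Then $Y$ is learnable exactly when $e(Y)=0$. If PEBLS resolves distance ties by voting or uniformly at random, it misclassifies at least $e(Y)$ cells in expectation.

Put $k=\max\{0,\lfloor(n+m-N)/2\rfloor\}$. Then

$$2k\le\min(n,m),\qquad n+m\le N+2k+1. \tag{1}$$

Given $z_1,\dots,z_k\ge0$, define row weights $u_{n-k+j}=z_j$ and $u_{k+1-j}=-z_j$ for $1\le j\le k$, with all other $u_i=0$. Define column weights $v_1,\dots,v_m$ in the same way.

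**Lemma 4** *The core satisfies*

$$\sum_{i,l}(u_i+v_l)(2X_{il}-1)\ \ge\ 4\sum_{j=1}^k(2j-1)z_j-4e(Y)\max_jz_j. \tag{2}$$

**Proof:** Both sides are zero if $k=0$, so assume $k\ge1$. Choose a row of $Y$ from each group $i$. Let $R_i$ be its sum and $e_i$ its number of minority cells, and let $r_i$ be the sum of row $i$ of $X$. Expanding the $m$ columns of the core to $N$ columns adds between $0$ and $N-m$ to a row sum. Therefore

$$r_i-e_i\le R_i\le r_i+N-m+e_i.$$

The $R_i$ are increasing integers, so

$$R_{n-k+j}-R_{k+1-j}\ge n-2k+2j-1\ge N-m+2j-1.$$

It follows that $r_{n-k+j}-r_{k+1-j}\ge2j-1-e_{n-k+j}-e_{k+1-j}$. Multiplying by $z_j$ and summing gives

$$\sum_iu_ir_i\ge\sum_j(2j-1)z_j-e(Y)\max_jz_j.$$

Since $\sum_iu_i=0$, we have $\sum_{i,l}u_i(2X_{il}-1)=2\sum_iu_ir_i$. Adding the corresponding bound for columns proves (2). □

### 4.2 RANDOM LABELS

For a set $S$ of cells, let $p(S)$ be the fraction of the $2^{|S|}$ labelings of $S$ that extend to a learnable $N\times N$ concept.

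**Theorem 2** *There are sets $S$ with $|S|=(2/5-o(1))N^2$ and $p(S)\to1$. Conversely, for every $\varepsilon>0$ there is $c>0$ such that, for large $N$, every $S$ with $|S|\ge(2/5+\varepsilon)N^2$ has $p(S)\le e^{-cN^2}$.*

**Proof:** Let $n=\lfloor\frac45(N-N^{4/5})\rfloor$. Place cell $(i,j)$ of an $n\times n$ matrix at $(x_i,x_j)$, where $x_i=-2+4i/n$. Let $S$ consist of the cells in the octagon

$$|x|\le2,\quad|y|\le2,\quad|2x+y|\le3,\quad|x+2y|\le3.$$

The rest of the square $[-2,2]^2$ consists of an upper and a lower region, each of area 3. Hence $|S|=\frac{10}{16}n^2+O(n)=(2/5-o(1))N^2$.

Label the upper region 1, the lower region 0, and $S$ uniformly at random. On the line with abscissa $x$, the length of the upper region minus that of the lower region is

$$g(x)=\begin{cases}x,&|x|\le1,\\2x-\operatorname{sign}x,&1<|x|\le2.\end{cases}$$

Row $i$ has expected sum $n/2+ng(x_i)/8+O(1)$, while $i=n/2+2nx_i/8$. The same holds for columns. Since $|g(x)-2x|\le1$, Lemma 3 applies with $B=n/8+O(1)$. For large $N$ we have $n+2B+10n^{3/4}\le N$, so $p(S)\to1$.

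For the converse, fix a pattern. We bound the probability that a random labeling of $S$ extends to a learnable concept with this pattern. Let $S'$ be the set of blocks meeting $S$. The labeling is constant within each block with probability $2^{|S'|-|S|}$. This bound suffices unless $|S'|\ge(2/5+\varepsilon/2)N^2$, which we now assume. Given that the labeling is constant within blocks, the core entries in $S'$ are independent fair bits.

Apply Lemma 4 with $z_j=1$ for $j>k/3$ and $z_j=0$ otherwise. The right side of (2) is $32k^2/9+O(N)$. The weight $w_{il}=u_i+v_l$ has absolute value 2 on $8k^2/9+O(N)$ entries and at most 1 elsewhere. The entries outside $S'$ thus contribute at most $nm-|S'|+8k^2/9+O(N)$ to the left side. By (1), an extension can exist only if

$$\sum_{(i,l)\in S'}w_{il}(2X_{il}-1)\ge|S'|-\left[\left(\tfrac N2+k\right)^2-\tfrac83k^2\right]-O(N).$$

The bracket equals $\frac25N^2-\frac53(k-\frac3{10}N)^2$. For large $N$ the sum must therefore be at least $\varepsilon N^2/3$. Its mean is zero, so this has probability at most $2e^{-\varepsilon^2N^2/72}$. A union bound over the patterns finishes the proof. □

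In particular, the Vapnik–Chervonenkis dimension of the class of learnable concepts lies between $(1/4-o(1))N^2$ and $(2/5+o(1))N^2$.

### 4.3 THE NUMBER OF LEARNABLE CONCEPTS

Let $0<\alpha\le1$. Call a symmetric measurable function $W:[0,\alpha]^2\to[0,1]$ *admissible* if

$$\left|\int_0^\alpha W(x,y)\,dy-x\right|\le\frac{1-\alpha}2\quad\text{for almost every }x. \tag{3}$$

This is the continuous form of the hypothesis of Lemma 3. Taking the supremum over all $\alpha$ and all admissible $W$, define

$$\kappa=\sup\iint H(W(x,y))\,dx\,dy.$$

**Theorem 3** *The number of learnable two-class concepts on the $N\times N$ grid is $2^{(\kappa+o(1))N^2}$. For any nonnegative sequence $\varepsilon_N\to0$, the number of concepts $Y$ with $e(Y)\le\varepsilon_NN^2$ is also $2^{(\kappa+o(1))N^2}$.*

**Proof:** We bound the first number from below and the second from above, and then show that the bounds agree.

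*Lower bound.* Fix an admissible $W$. Let $n=\lfloor\alpha(N-N^{4/5})\rfloor$ and divide $[0,\alpha]^2$ into $n^2$ equal squares. Let $X$ have independent entries whose means are the averages of $W$ on these squares. By (3), the expected sums of row $i$ and column $i$ are within $B=(n/\alpha-n+1)/2$ of $i$.

Let $\mathcal X$ be the set of $n\times n$ upper left corners of learnable $N\times N$ matrices. Lemma 3 shows that $X\in\mathcal X$ with probability $1-o(1)$. The entropy of $X$ is therefore at most $1+\log_2|\mathcal X|+o(n^2)$. By concavity of $H$, it is at least $(n/\alpha)^2\iint H(W)$. Hence there are at least $2^{(\kappa-o(1))N^2}$ learnable concepts.

*Upper bound.* Write $\ell(w)=\ln\cosh w$. For a Riemann integrable function $z$ on $[0,1]$, put

$$I_1=\int_0^1\ell(z(t))\,dt,\qquad I_3=\int_0^1t\,z(t)\,dt,$$

$$I_2=\int_0^1\!\!\int_0^1\bigl[\ell(z(t)+z(s))+\ell(z(t)-z(s))\bigr]\,dt\,ds.$$

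For $0\le a\le\frac12$, define

$$Q(a,z)=\left(\tfrac12+a\right)^2\ln2+2a(1-2a)I_1+2a^2I_2-8a^2I_3, \tag{4}$$

and let $Q^*=\sup_a\inf_{z\ge0}Q(a,z)$.

A concept is determined by its pattern, its set of minority cells, and its core. When $e(Y)\le\varepsilon_NN^2$, the first two can be chosen in $2^{o(N^2)}$ ways. For each $N$, take the pattern with the most possible cores. It suffices to bound their number along any subsequence on which $k/N$ converges, say to $a$.

Fix $z\ge0$ and set $z_j=z((2j-1)/2k)$. Summing the exponential of the left side of (2) over all $n\times m$ 0/1 matrices gives $\prod_{i,l}2\cosh(u_i+v_l)$. By Lemma 4, the natural logarithm of the number of cores is therefore at most

$$nm\ln2+2(n+m-4k)\sum_j\ell(z_j)+2\sum_{j,l}\bigl[\ell(z_j+z_l)+\ell(z_j-z_l)\bigr]-4\sum_j(2j-1)z_j+o(N^2).$$

By (1) and convergence of Riemann sums, this is at most $(Q(a,z)+o(1))N^2$. (If $a=0$, all terms involving $z$ are $o(N^2)$.) Thus there are at most $e^{(Q^*+o(1))N^2}$ concepts with $e(Y)\le\varepsilon_NN^2$.

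*The bounds agree.* It remains to show that $\inf_{z\ge0}Q(a,z)\le\kappa\ln2$ for every $a$. For $a=0$ we have $Q=\frac14\ln2$, and $W=\frac12$ on $[0,\frac12]^2$ is admissible. For $a=\frac12$, take $z(t)=\lambda t$ with $\lambda\to\infty$. Since $\ell(w)=|w|-\ln2+\ln(1+e^{-2|w|})$, we get $I_2=4\lambda/3-2\ln2+o(1)$ and $I_3=\lambda/3$. Hence $Q\to0$.

Now let $0<a<\frac12$. Consider step functions with real values $z_1,\dots,z_b$ on $b$ equal intervals with midpoints $t_1,\dots,t_b$. We have

$$\ell(z(t)+z(s))+\ell(z(t)-z(s))\ge2|z(\max(t,s))|-2\ln2.$$

Integrating gives $2I_2-8I_3\ge-4\ln2$. The term in $I_1$ then forces $Q\to\infty$ as $\max_j|z_j|\to\infty$, so a minimizer over $\mathbb R^b$ exists. Replacing $z$ by $|z|$ does not increase $Q$, so we may take the minimizer $z$ to be nonnegative. Its partial derivatives vanish, which gives

$$\left(\tfrac12-a\right)\tanh z_j+\frac ab\sum_l\bigl[\tanh(z_j+z_l)+\tanh(z_j-z_l)\bigr]=2at_j. \tag{5}$$

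Put $\alpha=\frac12+a$. Define $\zeta$ on $[0,\alpha]$ by $\zeta(\frac12+at)=z(t)$ and $\zeta(a-at)=-z(t)$ for $0<t\le1$, with $\zeta=0$ on $[a,\frac12]$. Let

$$W(x,y)=\tfrac12\bigl(1+\tanh(\zeta(x)+\zeta(y))\bigr).$$

Suppose $t$ lies in the $j$th interval. By (5), $\int W(x,y)\,dy$ equals $\alpha/2+at_j$ at $x=\frac12+at$, and $\alpha/2-at_j$ at $x=a-at$. On $[a,\frac12]$ it equals $\alpha/2$. So (3) holds with its right side increased by $a/(2b)$. With $\lambda=1+a/b$, the function $W(\lambda x,\lambda y)$ on $[0,\alpha/\lambda]^2$ is consequently admissible.

To compute the entropy, use the identity

$$\ln2\cdot H\!\left(\tfrac{1+\tanh w}2\right)=\ln2+\ell(w)-w\tanh w$$

with $w=\zeta(x)+\zeta(y)$. The integral of $\ln2+\ell(w)$ is the sum of the first three terms of (4). By symmetry and (5), the integral of $w\tanh w$ is $8a^2I_3$. Therefore $Q(a,z)=\ln2\iint H(W)\le\lambda^2\kappa\ln2$. Letting $b\to\infty$ completes the proof. □

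Comparing the two bounds also shows that $\kappa\ln2=Q^*$.

The theorem implies that learnability at the limit says little about learning from a small sample. Fix $\varepsilon<\frac12$. Suppose an algorithm sees $s$ labels and, on every learnable concept, has error at most $\varepsilon$ with probability at least $\frac12$. Some fixed choice of its randomness, including the sampled cells, succeeds on half of these concepts. With that choice it has at most $2^s$ outputs, each within error $\varepsilon$ of at most $2^{H(\varepsilon)N^2}$ concepts. Hence $s\ge(\kappa-H(\varepsilon)-o(1))N^2$. For small $\varepsilon$, any such algorithm must see nearly half of the grid.

### 4.4 THE VALUE OF THE CONSTANT

**Proposition 1** $0.487<\kappa<0.490$.

**Proof:** For the upper bound, take $z(t)=\operatorname{artanh}(\theta t)$ with $\theta=7/8$. Then

$$I_1=1-\frac{\operatorname{artanh}\theta}\theta-\frac{\ln(1-\theta^2)}2=0.177959\ldots,$$

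$$I_2=4I_1-\sum_{j\ge1}\frac{\theta^{4j}}{j(2j+1)^2}=0.63791\ldots,$$

$$I_3=\frac{\theta-(1-\theta^2)\operatorname{artanh}\theta}{2\theta^2}=0.364179\ldots.$$

For every $a$, this gives $Q(a,z)\le0.1733+1.0491a-1.6562a^2<0.3395<0.490\ln2$.

For the lower bound, let $a=5/16$ and $\alpha=13/16$. Define $\tau(\frac12+at)=t$ and $\tau(a-at)=-t$ for $0<t\le1$, with $\tau=0$ on $[a,\frac12]$. Writing $t=\tau(x)$ and $s=\tau(y)$, let $W=(1+Z)/2$, where

$$Z=\begin{cases}\frac56(t+s),&ts=0,\\ t+s,&ts<0,\\ t+s-ts\operatorname{sign}t,&ts>0.\end{cases}$$

Then $|Z|\le1$ and $\int Z\,dy=(\frac3{16}\cdot\frac56+\frac5{16}\cdot\frac32)t=2at$, so $W$ is admissible. We have

$$\ln2\iint H(W)=\frac{9\ln2+60A_1+50A_2+50A_3}{256},$$

where $A_1,A_2,A_3$ are the mean entropies in nats on three regions: exactly one of $t,s$ is zero, $ts<0$, and $ts>0$. Integrating power series term by term gives

$$A_1=\ln2-\sum_{j\ge1}\frac{(5/6)^{2j}}{(2j-1)2j(2j+1)}>0.5670,\qquad A_2=\frac56-\frac{\ln2}3>0.6022,$$

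$$A_3=\frac14+\frac{\ln2}8-\sum_{j\ge2}\frac{2^{-j}}{j(j-1)(j+1)^2}>0.3211.$$

The total exceeds $0.33758>0.487\ln2$. □

## 5 MORE FEATURES AND MORE CLASSES

### 5.1 CONCEPTS SEPARATED BY A FUNCTION

Rachlin et al. remark, without giving a statement, that their theorem on functions has an analogue on multidimensional grids. Any such analogue needs an additional hypothesis, because the direct one is false.

**Proposition 2** *For $f:\{1,\dots,N\}^2\to\{1,\dots,N\}$, consider the two-class concept $A=\{(x,y,z):z\le f(x,y)\}$. For even $N$, some such concept has accuracy $\frac12+\frac1{2N}$ at the limit under random tie-breaking. The fraction of functions $f$ that give a learnable concept tends to zero.*

**Proof:** Let $f=N$ when $x+y$ is even, and $f=1$ otherwise. The cells with $z=1$ are classified correctly. All other cells are at distance zero from one another, and half of them belong to $A$.

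For uniformly random $f$, the $N$ slice sums $\sum_yf(x,y)$ are independent and identically distributed. By Chebyshev's inequality, each lies within $N^{3/2}$ of its mean with probability at least $11/12$. So with probability $1-o(1)$, at least $N/2$ of them do. Condition on which ones do. Among $s$ independent draws from a common distribution on $L$ values, all are distinct with probability at most $e^{-s(s-1)/2L}$, the uniform distribution being extremal. Two slice sums thus coincide with probability $1-o(1)$. Two of the slices are identical with probability at most $N^{2-N}$. Now apply Lemma 1. □

### 5.2 WHEN ALMOST EVERY CONCEPT IS LEARNABLE

More features or more classes make more histograms available, and this eventually prevents collisions. Let $\rho$ be the fraction of all $K^{N^d}$ concepts that are learnable, and put $D=(d-1)(K-1)$. Theorem 3 treats $D=1$, where $\rho=2^{-(1-\kappa+o(1))N^2}$.

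**Theorem 4** *Fix $d,K\ge2$. If $D=2$, then $\rho=e^{-\Theta(N)}$. If $D\ge3$, then*

$$-\ln\rho=(1+o(1))\,\frac d2\,K^{K/2}(4\pi)^{-(K-1)/2}\,N^{2-D/2}.$$

**Proof:** Label the cells independently and uniformly. Put $M=N^{d-1}$ and $V=M^{(K-1)/2}=N^{D/2}$. Identify a histogram with its first $K-1$ entries. Let $\phi$ be the centered normal density whose covariance is that of the class indicator vector of one cell. This covariance has determinant $K^{-K}$, so

$$\beta:=\int\phi^2=K^{K/2}(4\pi)^{-(K-1)/2}.$$

Let $E_i$ be the event that the $N$ histograms for feature $i$ are distinct. By Lemma 1 and a union bound over pairs of identical slices,

$$0\le\rho-P(E_1\cap\dots\cap E_d)\le dN^2K^{-M}=e^{-\Omega(N)}.$$

*Exposing the slices.* Fix $i$, and let $T_1,\dots,T_N$ be its histograms. First reveal the histograms of the $M$ lines parallel to axis $i$. Every slice for another feature is a union of these lines. The event $E=E_1\cap\dots\cap E_{i-1}$ is therefore already determined.

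At step $j=1,\dots,N-1$, reveal slice $j$. Put $R=N-j+1$. Given the past, the cells of this slice are independent. The cell on line $L$ has distribution $p_L$, the empirical distribution of the last $R$ labels on that line. The conditional mean $\mu_j$ of $T_j$ is the average of $T_j,\dots,T_N$.

For classes $b\ne c$, put $s_{bc}=M^{-1}\sum_Lp_L(b)p_L(c)$. The conditional covariance of $T_j/\sqrt M$ has off-diagonal entries $-s_{bc}$ and diagonal entries $\sum_{c\ne b}s_{bc}$. Let $\phi_s$ be the centered normal density with this covariance. It equals $\phi$ when all $s_{bc}=K^{-2}$.

If all $s_{bc}$ are at least a fixed $\sigma>0$, then, uniformly in the past and in the integer vector $h$,

$$V\cdot P(T_j=h\mid\text{past})=\phi_s\!\left(\frac{h-\mu_j}{\sqrt M}\right)+o(1). \tag{6}$$

This is the usual local limit theorem. Indeed, the conditional characteristic function at $t\in[-\pi,\pi]^{K-1}$ has modulus at most $\exp(-\sigma M\sum_{b<K}(1-\cos t_b))$. After centering and scaling by $\sqrt M$, it is thus dominated by a fixed Gaussian function. Taylor expansion shows that it differs from the normal characteristic function by $o(1)$ on bounded sets. Fourier inversion gives (6).

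For $j\le N-2$, let $C_j$ be the event that $T_1,\dots,T_j$ are distinct, and let $C_{N-1}=E_i$. On $C_{j-1}$, step $j$ *fails* if $C_j$ does not occur. For $j\le N-2$, this means $T_j\in\{T_1,\dots,T_{j-1}\}$. At the last step, $T_{N-1}+T_N$ is already known. So at every step, failure means that $T_j$ takes one of at most $2N$ known values.

*The probability of failure.* Fix a small $\delta>0$. Call step $j$ *regular* if the following conditions, all determined by the past, hold:

1. every $s_{bc}$ is within $\delta$ of its expectation $(1-1/R)K^{-2}$;
2. if $j\le(1-\delta)N$, every entry of $\mu_j$ is within $\delta\sqrt M$ of $M/K$;
3. $\sum_{l<j}\phi\bigl((T_l-\mathbb ET_l)/\sqrt M\bigr)$ is within $\delta N$ of $\beta(j-1)$.

Each condition is violated with probability $e^{-\Omega(N)}$, by Hoeffding's inequality. The first concerns $M\ge N$ independent lines, and the second concerns $RM$ independent cells with $R\ge\delta N$. The third concerns independent bounded terms whose common mean tends to $\beta$ by the central limit theorem.

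By (6), a regular step fails with conditional probability $O(N/V)$. If also $j\le(1-\delta)N$, this probability is $(\beta j+O(\delta N))/V$. The constants in these two estimates do not depend on $\delta$. Let $\eta_j^-\le\eta_j^+$ in $[0,1]$ be the resulting deterministic bounds. Then

$$(1-\eta_j^+)P(E\cap C_{j-1})-e^{-\Omega(N)}\le P(E\cap C_j)\le(1-\eta_j^-)P(E\cap C_{j-1})+e^{-\Omega(N)}.$$

If $D\ge3$, then $\max_j\eta_j^+\to0$ and $\sum_j\eta_j^\pm=(\beta/2+O(\delta))N^2/V$. Iterating over all steps and all features gives

$$\rho=\exp\bigl(-(d\beta/2+O(\delta))N^2/V\bigr)\pm e^{-\Omega(N)}.$$

Here $N^2/V$ is a fixed power of $N$ and is at most $\sqrt N$, so the last term is negligible. Letting $\delta\to0$ proves the formula. If $D=2$, then $V=N$ and $\eta_j^-\ge\beta/4$ for $N/2\le j\le3N/4$. This gives $\rho\le e^{-\Omega(N)}$.

*The lower bound for $D=2$.* By induction on $i$, it suffices to show that $P(E)\ge e^{-O(N)}$ implies $P(E\cap E_i)\ge e^{-O(N)}$. Suppose all $s_{bc}\ge\sigma$ at some step. There are $3N$ integer vectors within $O(\sqrt M)$ of $\mu_j$. By (6), each has conditional probability at least $\gamma(\sigma)/N$, for some $\gamma(\sigma)\in(0,1)$. At most $2N$ of them cause failure, so the step succeeds with probability at least $\gamma(\sigma)$.

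Take $\sigma_0=1/(4K^2)$. If some $s_{bc}<\sigma_0$, then at least half of the lines have a class of frequency below $3/(4K)$ among their last $R$ labels. This has probability at most

$$2^M\bigl(Ke^{-R/(8K^2)}\bigr)^{M/2}.$$

For any prescribed $C$, there is a constant $R_0\ge2$ such that this is at most $e^{-CN}$ whenever $R\ge R_0$. Consider the event that $E$ holds, all steps with $R>R_0$ succeed, and all $s_{bc}\ge\sigma_0$ when $R=R_0$. Its probability is at least $\gamma(\sigma_0)^NP(E)-Ne^{-CN}$. For large enough $C$, this is at least $e^{-O(N)}$.

Only a constant number of steps remain. Given the past at a step with $R\ge3$, the next value of $s_{bc}$ is an average of $M$ independent variables in $[0,1]$, and its mean is

$$s_{bc}\,\frac{R(R-2)}{(R-1)^2}\ge\frac34s_{bc}.$$

If all $s_{bc}\ge\sigma$, then with probability at least $\gamma(\sigma)-o(1)$ the step succeeds and leaves all $s_{bc}\ge\sigma/2$. The final step, with $R=2$, needs only to succeed. So the remaining steps all succeed with probability bounded away from zero. □

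Together with Theorem 3, this shows that $\rho\to1$ exactly when $D\ge5$. Table 1 gives the results for two classes.

Table 1. Fraction of two-class concepts that PEBLS learns at the limit.

| Features | Fraction learnable |
|---|---|
| 2 | $2^{-(1-\kappa+o(1))N^2}$ |
| 3 | $e^{-\Theta(N)}$ |
| 4 | $e^{-(2+o(1))\sqrt{N/\pi}}$ |
| 5 | $e^{-5/(2\sqrt\pi)}+o(1)\approx0.244$ |
| 6 or more | $1-o(1)$ |

## 6 CONCLUSION

PEBLS and the Bayesian classifier compute the same statistics, but their capacities at the limit are of different orders. With two classes on an $N\times N$ grid, a concept that Bayes learns can be described in $O(N\log N)$ bits. A typical concept that PEBLS learns requires $(\kappa+o(1))N^2$ bits, slightly less than half a bit per stored case. A single construction attains this constant as well as the optimal constants $1/4$ and $2/5$. With six or more features, or six or more classes, the metric preserves almost every concept on a large grid.

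We have not determined the constant in the exponent when $D=2$, or the exact constant between $1/4$ and $2/5$ for the Vapnik–Chervonenkis dimension.

## References

Balister, P., Bollobás, B., Lehel, J., & Morayne, M. (2013). Repeated degrees in random uniform hypergraphs. *SIAM Journal on Discrete Mathematics*, *27*(1), 145–154.

Balister, P., Bollobás, B., Lehel, J., & Morayne, M. (2016). Random hypergraph irregularity. *SIAM Journal on Discrete Mathematics*, *30*(1), 465–473.

Barvinok, A. (2010). On the number of matrices and a random matrix with prescribed row and column sums and 0-1 entries. *Advances in Mathematics*, *224*, 316–339.

Chatterjee, S., Diaconis, P., & Sly, A. (2011). Random graphs with a given degree sequence. *Annals of Applied Probability*, *21*(4), 1400–1435.

Cost, S. & Salzberg, S. (1993). A weighted nearest neighbor algorithm for learning with symbolic features. *Machine Learning*, *10*(1), 57–78.

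Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, *14*, 326–334.

Domingos, P. & Pazzani, M. (1997). On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning*, *29*, 103–130.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, *7*, 1073–1082.

Gyárfás, A., Jacobson, M., Kinch, L., Lehel, J., & Schelp, R. (1992). Irregularity strength of uniform hypergraphs. *Journal of Combinatorial Mathematics and Combinatorial Computing*, *11*, 161–172.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kasif, S., Salzberg, S., Waltz, D., Rachlin, J., & Aha, D. W. (1998). A probabilistic framework for memory-based reasoning. *Artificial Intelligence*, *104*, 287–311.

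Rachlin, J., Kasif, S., Salzberg, S., & Aha, D. W. (1994). Towards a better understanding of memory-based reasoning systems. In *Proceedings of the Eleventh International Conference on Machine Learning*, pp. 242–250.

Ryser, H. J. (1957). Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, *9*, 371–377.

Stanfill, C. & Waltz, D. (1986). Toward memory-based reasoning. *Communications of the ACM*, *29*(12), 1213–1228.
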